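\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\rspan}{rowspan}
\DeclareMathOperator{\Span}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\be}{\bm{e}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\xS}{\bm{x}^\star}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
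\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Robustness to Sparse Adversarial Corruption:\\
A Short Proof via the Rowspace of a Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurements $\by=\bA\xS+\be$ with an adversarial $q$-sparse error $\be$ may determine some functions of $\xS$ without determining $\xS$ itself. Halder, Reiffers-Masson, A\"issa-El-Bey, and Thoppe identified these functions for every $\bA\in\R^{m\times n}$. They are the functions of $\bU\xS$, where $\bU$ projects orthogonally onto the part of the rowspace of $\bA$ that survives every deletion of $2q$ rows. The original proof computes $\ker(\bU)$ as a sum of nullspaces and then follows chains of indistinguishable signals.

In this paper, we prove the full theorem without that computation. Every function on $\R^n$, linear or not, has a rowspace, and a matrix determines the function exactly when its own rowspace contains that of the function. Applying this three-line observation to the submatrices of $\bA$ and to $\bU$ gives both the robustness and the optimality of $\bU$ in one sequence of equivalences.
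\end{abstract}

\section{Introduction}

An attacker who controls a few meters of a power grid~\cite{liu}, or a few sensors of a control system~\cite{fawzi}, can make them report arbitrary values. The signal can still be reconstructed if the measurements are redundant enough, as expressed by restricted isometry~\cite{candes} or sparse observability~\cite{shoukry}. With less redundancy, only part of the signal may be protected. We consider this situation in the model
\begin{equation}\label{eq:model}
\by=\bA\xS+\be,\qquad \|\be\|_0\le q,
\end{equation}
where $\|\be\|_0$ counts the nonzero entries of $\be$. Throughout, $\bA\in\R^{m\times n}$ is an arbitrary known matrix and $q$ is an integer with $0\le q<m/2$.

\begin{example}\label{ex:basic}
Take $q=1$ and
\[
\bA=\begin{bmatrix}
1&1&1&1&1&0&0\\
1&1&1&0&0&1&1\\
1&1&1&0&0&0&0
\end{bmatrix}^{\top}.
\]
The sum $x_1^\star+x_2^\star+x_3^\star$ is the median of $y_1,y_2,y_3$, so every function of this sum can be recovered. It is less obvious that nothing else can. The signals $\bm 0$ and $(1,1,-2)^\top$ have the same sum, but they never produce the same $\by$. Still, each can be confused with $(1,0,-1)^\top$, so a function that is always recoverable must agree on them.
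\end{example}

Example~\ref{ex:basic} is an instance of the following question.

\medskip
\textit{Which functions of $\xS$ can be read off from $\by$, whatever the signal and whatever the $q$-sparse corruption?}
\medskip

Halder, Reiffers-Masson, A\"issa-El-Bey, and Thoppe answered it in \cite[Theorem~1]{halder}. Let $\sT$ be the family of subsets of $[m]=\{1,\dots,m\}$ of size $m-2q$, and let $\bA_T$ consist of the rows of $\bA$ with index in $T$. Their \emph{robust subspace} is
\begin{equation}\label{eq:R}
\cR:=\bigcap_{T\in\sT}\rspan(\bA_T).
\end{equation}
With $\bU$ the orthogonal projector onto $\cR$, their theorem says that $\bU\xS$ is recoverable and that every recoverable function is constant on $\xS+\ker(\bU)$.

Their proof proceeds as in Example~\ref{ex:basic}. It shows that the differences of confusable signals span $\ker(\bU)$, and then moves through $\xS+\ker(\bU)$ one such difference at a time. We start from the function instead. A linear functional is determined by $\bA_T\bx$ exactly when its coefficient vector lies in $\rspan(\bA_T)$, and imposing this for every $T$ gives \eqref{eq:R} directly. The same reasoning works for an arbitrary function once it has been given a rowspace.

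\subsection{Our Contributions}

The theorems below are due to Halder et al.; our contribution is a simpler proof of their main one.
\begin{enumerate}
\item In Theorem~\ref{thm:main}, we prove \cite[Theorem~1]{halder} with no restriction on the matrix, the function, or its codomain. The only auxiliary result is Proposition~\ref{prop:row}, which concerns a single matrix and involves no corruption.
\item The description of $\ker(\bU)$ on which the original proof rests is no longer needed. It becomes a consequence (Corollary~\ref{cor:kernel}), along with the guarantee for $\ell_0$-decoding (Theorem~\ref{thm:l0}).
\end{enumerate}
Section~\ref{sec:relation} compares the argument with earlier ones and credits its ingredients.

\section{Formalizing Robustness}

In this section, we recall the definitions of \cite{halder} and then define the rowspace of a function. We use two facts from linear algebra: $\rspan(\bB)=\ker(\bB)^\perp$ for every matrix $\bB$, and $\cV\subseteq\cW\iff\cW^\perp\subseteq\cV^\perp$ for subspaces $\cV,\cW$ of $\R^n$.

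\subsection{Robust Functions and Solution Sets}

Let $\sG:\R^n\to\cZ$ be any function into any set.

\begin{definition}[{\cite[Definitions~1 and~2]{halder}}]\label{def:robust}
Call $\bx_1,\bx_2\in\R^n$ \emph{confusable} if $\bA\bx_1+\be_1=\bA\bx_2+\be_2$ for some $q$-sparse $\be_1,\be_2\in\R^m$. The function $\sG$ is \emph{$(\bA,q)$-robust} if it agrees on every confusable pair. Its \emph{solution set} at $\xS$ is $X(\sG,\xS):=\{\bx\in\R^n:\sG(\bx)=\sG(\xS)\}$.
\end{definition}

\subsection{The Rowspace of a Function}

We say that a matrix $\bB$ with $n$ columns \emph{determines} $\sG$ if $\bB\bx_1=\bB\bx_2$ implies $\sG(\bx_1)=\sG(\bx_2)$. The rowspace of a matrix is the orthogonal complement of the directions that it ignores, and this description makes sense without linearity.

\begin{definition}\label{def:row}
The \emph{rowspace} of $\sG$ is $\rspan(\sG):=\cN(\sG)^\perp$, where
\[
\cN(\sG):=\{\bv\in\R^n:\ \sG(\bx+t\bv)=\sG(\bx)\text{ for all }\bx\in\R^n,\ t\in\R\}.
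\]
\end{definition}

\begin{proposition}\label{prop:row}
$\bB$ determines $\sG$ iff $\rspan(\sG)\subseteq\rspan(\bB)$.
\end{proposition}
\begin{proof}
The set $\cN(\sG)$ is a subspace: it contains $\bm0$, is closed under scaling, and $\sG(\bx+t\bv+t\bw)=\sG(\bx+t\bv)=\sG(\bx)$ for $\bv,\bw\in\cN(\sG)$. Since $\ker(\bB)$ is closed under scaling, $\bB$ determines $\sG$ iff $\ker(\bB)\subseteq\cN(\sG)$. Now take orthogonal complements.
\end{proof}

\section{Main results}

We first prove the main theorem of \cite{halder}, which is the last sentence of the following statement.

\begin{theorem}\label{thm:main}
Let $\bA\in\R^{m\times n}$, let $0\le q<m/2$ be an integer, and let $\bU$ be the orthogonal projector onto the subspace $\cR$ in \eqref{eq:R}. A function $\sG:\R^n\to\cZ$ is $(\bA,q)$-robust iff $\bU$ determines $\sG$. In particular, $\bx\mapsto\bU\bx$ is $(\bA,q)$-robust, and every $(\bA,q)$-robust $\sG$ satisfies
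\begin{equation}\label{eq:main}
X(\sG,\xS)\supseteq\xS+\ker(\bU)\qquad\text{for all }\xS\in\R^n,
\end{equation}
the two sets being equal when $\sG(\bx)=\bU\bx$.
\end{theorem}
\begin{proof}
A vector is a difference of two $q$-sparse vectors iff it is $2q$-sparse (split its support into two parts of size at most $q$), that is, iff it vanishes on some $T\in\sT$. So $\bx_1,\bx_2$ are confusable iff $\bA_T\bx_1=\bA_T\bx_2$ for some $T\in\sT$. Hence
\begin{align*}
\sG\text{ is $(\bA,q)$-robust}
&\iff \bA_T\text{ determines }\sG\text{ for all }T\in\sT\\
&\iff \rspan(\sG)\subseteq\rspan(\bA_T)\text{ for all }T\in\sT\\
&\iff \rspan(\sG)\subseteq\cR=\rspan(\bU)\\
&\iff \bU\text{ determines }\sG,
\end{align*}
where the second and fourth steps are Proposition~\ref{prop:row}. The remaining claims follow because $\bU$ determines $\bx\mapsto\bU\bx$ and $\xS+\ker(\bU)=\{\bx:\bU\bx=\bU\xS\}$.
\end{proof}

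Let us return to Example~\ref{ex:basic}. The row $(1,1,1)$ survives any two deletions. Deleting both copies of $(1,0,0)$, or both copies of $(0,1,0)$, leaves two distinct planes as rowspaces. Thus $\cR$ is the line spanned by $(1,1,1)^\top$, and the robust functions are exactly the functions of $x_1+x_2+x_3$.

\begin{remark}
The condition $\rspan(\sG)\subseteq\cR$ is a concrete test for robustness. If $\sG$ is given by a matrix, Definition~\ref{def:row} returns its usual rowspace. If $\sG:\R^n\to\R$ is differentiable, then differentiating in $t$ shows that $\bv\in\cN(\sG)$ iff $\nabla\sG(\bx)^\top\bv=0$ for all $\bx$. Its rowspace is therefore the span of its gradients, and it is robust iff every gradient lies in $\cR$.
\end{remark}

The original proof is built on the \emph{ambiguity set} $S_q^{\bA}:=\{\bv:\|\bA\bv\|_0\le2q\}$ and on the following identity \cite[Eq.~(13)]{halder}, which we can now deduce from the theorem.

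\begin{corollary}\label{cor:kernel}
$\ker(\bU)=\Span(S_q^{\bA})$.
\end{corollary}
\begin{proof}
Each $\bv\in S_q^{\bA}$ is confusable with $\bm0$, so $\bU\bv=\bm0$. Conversely, confusable signals differ by an element of $S_q^{\bA}$, so the map $\bx\mapsto\bx+\Span(S_q^{\bA})$ is robust. Apply \eqref{eq:main} to it with $\xS=\bm0$.
\end{proof}

For completeness, we also derive \cite[Theorem~2]{halder}, which obtains the smallest solution set from $\by$. The deduction is essentially the original one.

\begin{theorem}\label{thm:l0}
In the model \eqref{eq:model}, if $\hat\bx$ minimizes $\|\by-\bA\bx\|_0$, then $\hat\bx+\ker(\bU)=\xS+\ker(\bU)$.
\end{theorem}
\begin{proof}
By minimality, $\|\by-\bA\hat\bx\|_0\le\|\be\|_0\le q$. Thus $\hat\bx$ and $\xS$ are confusable, and Theorem~\ref{thm:main} gives $\bU\hat\bx=\bU\xS$.
\end{proof}

\section{Relation to other arguments}\label{sec:relation}

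\subsection{Distinction from the Original Proof}

The proof in \cite{halder}, which is the only earlier proof of the full statement that we know, is also elementary. It has five steps:
\begin{enumerate}
\item Robustness is shown to be equivalent to invariance under translation by $S_q^{\bA}$.
\item The formula $(\bigcap_i\cV_i)^\perp=\sum_i\cV_i^\perp$ is used to write $\cR^\perp$ as a Minkowski sum of nullspaces.
\item The set $S_q^{\bA}$ is written as a union of nullspaces and its span as a second Minkowski sum. This sum is reduced to the first, which gives Corollary~\ref{cor:kernel}.
\item The robustness of $\bU$ is deduced from Steps 1 and 3.
\item For optimality, a vector of $\ker(\bU)$ is decomposed into elements of $S_q^{\bA}$, and Step 1 is applied to each summand in turn.
\end{enumerate}
We retain the standard splitting of a $2q$-sparse vector from Step 1, and the duality between rowspace and nullspace. Steps 2 and 3, which take up about half of that proof, are gone. We form no sum of subspaces and find no generators of $\ker(\bU)$, since the intersection \eqref{eq:R} enters only through its definition. Steps 4 and 5 become the two directions of one equivalence. All that remains of the iteration in Step 5 is the check that $\cN(\sG)$ is closed under addition.

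\subsection{Function-Correcting Codes and Secure Estimation}

Over finite fields, Rajput, Rajan, Freij-Hollanti, and Hollanti \cite[Lemma~1 and Corollary~1]{strict} identify the graph joining nearby words of a linear code with a Cayley graph. Its components are the cosets of the span of the low-weight codewords. This is a graph form of Steps 1 and 5, and reaching \eqref{eq:R} from it still takes Steps 2 and 3.

For \emph{linear} functions, testing protection by an inclusion in the kernel of the function is known. It appears for codes in \cite[Lemma~2]{encodings}, and as a hypothesis for safety under sensor attacks in \cite[Theorem~1]{tan}. Our proof extends that test to arbitrary functions and states it in terms of rowspaces.

\subsection{Earlier Forms of the Rowspace of a Function}

Definition~\ref{def:row} is an old idea, and Proposition~\ref{prop:row} should be regarded as folklore. For a convex function, $\cN(\sG)$ is the constancy space of \cite[Section~8]{rockafellar}. Its orthogonal complement corresponds to the essential variables of a polynomial~\cite{carlini}, the central subspace of a ridge function~\cite{glaws}, and the span of the Fourier support of a Boolean function in linear sketching~\cite{kannan}. What we add is its use in proving Theorem~\ref{thm:main}.

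\section{Conclusion}

We have given a short, self-contained proof of the characterization of robust information due to Halder et al. A function withstands $q$ corruptions exactly when any $m-2q$ of the measurements determine it, and a set of measurements determines it exactly when their rows span a space containing its rowspace. Together, these two statements explain why the robust subspace is an intersection of rowspaces, and why nonlinear functions recover nothing beyond $\bU\xS$.

\begin{thebibliography}{99}

\bibitem{candes}
E.~J. Cand\`es and T.~Tao.
Decoding by linear programming.
\emph{IEEE Transactions on Information Theory}, 51(12):4203--4215, 2005.

\bibitem{carlini}
E.~Carlini.
Reducing the number of variables of a polynomial.
arXiv:math/0507531, 2005.

\bibitem{fawzi}
H.~Fawzi, P.~Tabuada, and S.~Diggavi.
Secure estimation and control for cyber-physical systems under adversarial attacks.
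\emph{IEEE Transactions on Automatic Control}, 59(6):1454--1467, 2014.

\bibitem{glaws}
A.~T. Glaws, P.~G. Constantine, and R.~D. Cook.
Inverse regression for ridge recovery: A data-driven approach for parameter reduction in computer experiments.
arXiv:1702.02227, 2017.

\bibitem{halder}
V.~Halder, A.~Reiffers-Masson, A.~A\"issa-El-Bey, and G.~Thoppe.
Robustness to sparse adversarial corruption in arbitrary linear measurements: Beyond exact recovery.
arXiv:2510.24215, 2025; revised 2026.

\bibitem{kannan}
S.~Kannan, E.~Mossel, and G.~Yaroslavtsev.
Linear sketching over $\mathbb{F}_2$.
arXiv:1611.01879, 2016.

\bibitem{liu}
Y.~Liu, P.~Ning, and M.~K. Reiter.
False data injection attacks against state estimation in electric power grids.
\emph{ACM Transactions on Information and System Security}, 14(1), 2011.

\bibitem{encodings}
C.~Rajput, K.~L. Jagatti, and B.~S. Rajan.
On optimal encodings and systematicity in function-correcting codes.
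arXiv:2610.09011, 2026.

\bibitem{strict}
C.~Rajput, B.~S. Rajan, R.~Freij-Hollanti, and C.~Hollanti.
Existence and constructions of strict function-correcting codes with data protection.
arXiv:2604.26397, 2026.

\bibitem{rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{shoukry}
Y.~Shoukry and P.~Tabuada.
Event-triggered state observers for sparse sensor noise/attacks.
arXiv:1309.3511, 2013.

\bibitem{tan}
X.~Tan, P.~Ong, P.~Tabuada, and A.~D. Ames.
Safety of linear systems under severe sensor attacks.
arXiv:2409.08413, 2024.

\end{thebibliography}

\end{document}
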